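# A Short Proof of Hardness for Uniformly Controlled Robot Swarms in Limited Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled unit tiles lie on a grid with obstacles, and a global signal moves every unobstructed tile one unit in a common direction. Caballero, Cantu, Gomez, Luchsinger, Schweller, and Wylie proved that *relocation* of one tile is NP-complete on monotone boards with two orthogonal directions or three directions. They also proved that *reconfiguration* of all tiles is NP-complete on connected boards with two orthogonal directions. We derive these results from a single reduction from Vertex Cover. The board is a staircase on which tiles move in lockstep, so one invariant describes the effect of every signal. The same argument shows that reconfiguration on connected boards is NP-complete with three directions.

## 1 Introduction

In the single-step model of Becker et al. [3], tiles cannot be addressed individually. They all receive the same command, and only obstacles can make them behave differently. Three questions are standard. *Occupancy* asks whether some tile can reach a given location, *relocation* asks whether a designated tile can reach it, and *reconfiguration* asks whether all tiles can be brought to prescribed locations simultaneously.

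This paper gives a short proof that the last two problems are NP-complete when the commands are limited to two orthogonal directions or to three directions.

### 1.1 Previous Work

The results we reprove are due to Caballero et al. [5], who use two separate reductions from 3SAT. Their relocation board is built from seven gadget types. It enforces two particular move patterns for assigning truth values, and then counts the surviving tiles of each clause. A further argument handles the third direction. Their reconfiguration board uses three other gadget types.

The same authors later showed that relocation is PSPACE-complete with four directions [6], and NP-complete with two directions even on an obstacle-free square [7]. The latter theorem strengthens the two-direction relocation result, and we do not recover that strengthening. For three directions on monotone boards, we know of no proof other than the one in [5].

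In the full-tilt model, where tiles slide as far as they can, occupancy and reconfiguration were shown to be NP-hard in [2] and PSPACE-complete in [1]. They were recently shown to be PSPACE-complete even on boards without holes [8].

### 1.2 Our Contributions

We obtain all the hardness results in Table 1 from one construction. Each edge of a graph becomes a tile that must be dropped into a pit. A south step selects a vertex and drops the tiles of its incident edges, and a falling timer tile limits the number of selections. There are no truth values to keep consistent and no clause counters. The analysis allows arbitrary horizontal motion, so it treats two and three directions together. Reconfiguration follows by joining the two pits of each edge.

Several ideas come from [5]: trapping tiles in pits, letting a surviving tile block the goal, and placing pits under the designated tile to forbid south steps. Our timer is a simpler version of their south limiter. Our contribution is the lockstep staircase and its encoding of Vertex Cover. To be self-contained, we also prove membership in NP and the occupancy result, following the general approach of [5].

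| Problem | Directions | Geometry | Result | Theorem |
|---|---|---|---|---|
| Occupancy | Any | All | P | 3.1 |
| Relocation | 2, 3 | Monotone | NP-complete | 5.4 |
| Reconfiguration | 2, 3 | Connected | NP-complete | 6.1 |

*Table 1. Results for labeled unit tiles under single steps. Two directions always means two orthogonal directions.*

## 2 Preliminaries

**Board.** A *board* is an explicitly given rectangular array of *open* and *blocked* locations. Locations outside the array count as blocked. A board is *connected* if its open locations are connected by side adjacency. It is *monotone* if, in addition, the open region has no holes and either meets every column in an interval or meets every row in an interval.

**Configurations.** A *configuration* places labeled unit *tiles* on distinct open locations.

**Step.** A *step* in direction $N$, $E$, $S$, or $W$ acts on all tiles at once. A tile moves one unit in that direction if there is an empty open location ahead of it with nothing but tiles in between. Otherwise it stays in place.

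**Step Sequence.** Sequences of steps are written as words, read from left to right, with exponents denoting repetition. Rotation preserves the board classes above. We may therefore take the two allowed directions to be $\{S,E\}$ and the three allowed directions to be $\{W,S,E\}$.

### 2.1 Problem Definitions

Each problem is given an initial configuration and asks whether some sequence of allowed steps achieves a goal.

**Occupancy.** Some tile is at a given location $b$.

**Relocation.** A given tile $r$ is at a given location $b$.

**Reconfiguration.** The tiles form a given target configuration.

## 3 Occupancy

**Theorem 3.1.** *For any set of allowed directions, occupancy is solvable in time linear in the size of the board.*

*Proof.* Use breadth-first search to test for a path of open locations, following allowed directions, from some tile to $b$. Such a path is clearly necessary. If one exists, perform its steps in order. Whenever the current location of the path is occupied, the next location is occupied after the step: either the tile moves there, or a stationary tile there stops it. Thus $b$ is occupied at the end. ∎

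## 4 NP-Membership with Limited Directions

We shorten horizontal motion using an identity familiar from hysteresis theory as return-point memory, or Madelung deletion [4].

**Lemma 4.1.** *Consider $q$ tiles on a board with $h$ rows and $w$ columns, with directions $\{S,E\}$ or $\{W,S,E\}$. Every reachable configuration is reachable in at most $(qh+1)w^2$ steps.*

*Proof.* Consider a tile in a maximal horizontal segment of open locations. Suppose $f$ of these locations are empty and $z$ of the empty ones are west of the tile. Horizontal steps preserve $f$ and the order of the tiles, so $z$ determines the tile's position. The steps act by

$$E:\ z\mapsto\min(z+1,f),\qquad W:\ z\mapsto\max(z-1,0).$$

It follows that $E^\ell W^\ell E^\ell$ has the same effect as $E^\ell$. If $\ell\ge f$, both end with $z=f$. Otherwise $z\ge\ell$ after the first $E^\ell$, so $W^\ell E^\ell$ subtracts $\ell$ and adds it back. The same holds with $E$ and $W$ exchanged.

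Now take a shortest sequence reaching a given configuration. Every step moves a tile and no tile moves north, so there are at most $qh$ south steps. They cut the sequence into at most $qh+1$ horizontal blocks.

Split a block into maximal runs of equal steps. Each run has length less than $w$, since $f<w$. By the identity, no run lies between two adjacent runs that are both at least as long as it is. Hence, after the run lengths first fail to increase, they strictly decrease. Each length therefore occurs at most twice, and the block has at most $w(w-1)$ steps. The bound follows. ∎

**Theorem 4.2.** *With two orthogonal directions or three directions, relocation and reconfiguration belong to NP.*

*Proof.* Guess a sequence within the bound of Lemma 4.1 and simulate it. ∎

## 5 Relocation with Limited Directions

### 5.1 Relocation Preliminaries

We reduce from Vertex Cover, which is NP-complete [9]: given a graph $G$ and an integer $k$, is there a set of at most $k$ vertices that meets every edge? Let $G$ have vertices $1,\dots,n$ and edges $e_1,\dots,e_m$. We may assume $m\ge1$ and $1\le k\le n$. Set $L=n+2$, and let coordinates $(x,y)$ increase eastward and southward.

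**Ledges and Pits.** *Ledge $i$* consists of the locations $(iL+p,\ i)$ for $0\le p\le L$. We call $p$ the *offset*. The east end of ledge $i$ is directly above the west end of ledge $i+1$. For a vertex $v$, a *pit* of ledge $i$ at offset $v$ is the location $(iL+v,\ i+1)$.

### 5.2 Board

Open the ledges $0,\dots,2m+1$, together with the following pits.

| Ledge | Offsets of its pits | Tile initially at offset $0$ |
|---|---|---|
| $0$ | none | relocation tile $r$ |
| $1,\dots,m$ (*guard ledges*) | $1,\dots,n$ | none |
| $m+j$, for $1\le j\le m$ | the two endpoints of $e_j$ | edge tile $t_j$ |
| $2m+1$ (*last ledge*) | none | none |

The goal $b$ is the east end of the last ledge. Open a vertical *shaft* consisting of the $2m+k+2$ locations directly above $b$, and put a *timer* tile $c$ at its top. Block everything else, including a surrounding border.

```
#################################
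###############################c#
###############################.#
#r.....########################.#   ledge 0
######......###################.#   ledge 1 (guard)
#######...#......##############.#   ledge 2 (guard)
############...#1.....#########.#   ledge 3 (edge e1)
#################.#.#2.....####.#   ledge 4 (edge e2)
#######################..#.....b#   ledge 5 (last)
#################################
```

*Figure 1. The board for $n=3$, $e_1=\{1,3\}$, $e_2=\{2,3\}$, and $k=1$. Blocked locations are marked `#`. The digits mark $t_1$ and $t_2$.*

The board has $O(mn)$ columns and $O(m+k)$ rows, and can be built in polynomial time. Its open region is connected and meets each column in an interval. It therefore has no holes, and the board is monotone.

The analysis uses three geometric facts.

- **(F1)** Each ledge is walled at both ends. The only open locations directly below it are its pits and the west end of the next ledge, if there is one.
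- **(F2)** Columns $iL$ and $iL+n+1$ have no open location south of row $i$. Without north steps, a tile in a pit of ledge $i$ stays between these columns and south of row $i$, so it never reaches a ledge again.
- **(F3)** The shaft is walled on both sides and meets the rest of the board only at $b$. The last ledge can be entered only at its west end or from the shaft.

### 5.3 Reduction

Call each of $r,t_1,\dots,t_m$ *active* while it is on a ledge.

**Lemma 5.1 (Lockstep).** *Apply any sequence over $\{W,S,E\}$. Up to and including the first step that puts a tile on the last ledge, the active tiles lie on distinct ledges and share a common offset $p$. During this time a south step acts as follows.*

1. *If $p=L$, every active tile moves to offset $0$ of the next ledge. We call this step an* advance.
2. *If $p<L$, every active tile either stays in place or drops into a pit at offset $p$ of its ledge. It drops whenever that pit exists and is empty.*

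*Proof.* Initially the ledges are distinct and $p=0$. Inductively, each active tile is alone on its ledge. By (F1), an east step changes every offset to $\min(p+1,L)$, and a west step changes every offset to $\max(p-1,0)$. If $p=L$, the west end of every ledge is empty, so a south step moves all active tiles down one ledge. If $p<L$, the only possible open location directly below an active tile is a pit. By (F2), a dropped tile never becomes active again. ∎

**Lemma 5.2.** *If $G$ has a vertex cover of size at most $k$, then a sequence over $\{S,E\}$ brings $r$ to $b$.*

*Proof.* Extend the cover to exactly $k$ vertices $v_1<\dots<v_k$, and apply

$$\sigma=\big(E^{v_1}S\;E^{v_2-v_1}S\cdots E^{v_k-v_{k-1}}S\big)\,\big(E^LS\big)^{2m+1}\,E^L .$$

The first factor makes south steps at offsets $v_1,\dots,v_k$. This drops every $t_j$ into a pit of its starting ledge, while $r$ stays on ledge $0$. The second factor advances $r$ to the last ledge. There have now been $2m+k+1$ south steps, so the timer is directly above $b$. Thus $r$ is alone on the last ledge, and $E^L$ takes it to $b$. ∎

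**Lemma 5.3.** *If a sequence over $\{W,S,E\}$ brings $r$ to $b$, then $G$ has a vertex cover of size at most $k$.*

*Proof.* Let $\pi$ be the prefix that ends when $r$ arrives on the last ledge. Since $r$ cannot move north into the shaft, it arrives at the west end, by (F3). Tiles on the last ledge can neither leave it nor pass one another. Any other tile there at this moment would therefore stay east of $r$ forever and keep it from $b$. So no other tile reaches the last ledge during $\pi$. In particular, Lemma 5.1 applies to all of $\pi$. By (F2), $r$ is active throughout.

Each south step of $\pi$ lowers the timer, and the timer does not reach $b$. Hence $\pi$ has at most $2m+k+1$ south steps. Exactly $2m+1$ of them are advances. Let $X$ be the set of vertices that occur as offsets of the remaining south steps. Then $|X|\le k$.

Fix an edge $e_j$. Since $t_j$ does not reach the last ledge, it drops into a pit during $\pi$, say at offset $v\in X$ after $i$ advances. Just before this step, $t_j$ is on ledge $m+j+i\le 2m$, so $i<m$. At the same time, $r$ is at offset $v$ of ledge $i$.

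If $i\ge1$, then ledge $i$ is a guard ledge. Its pits are empty, because no tile other than $r$ visits a guard ledge. The same step would then drop $r$, a contradiction. Hence $i=0$, so $t_j$ drops from its starting ledge and $v\in e_j$. Thus $X$ meets every edge. ∎

### 5.4 Theorem

**Theorem 5.4.** *Single-step relocation is NP-complete on monotone boards, both with two orthogonal directions and with three directions.*

*Proof.* Theorem 4.2 gives membership in NP. For either set of directions, Lemmas 5.2 and 5.3 show that $r$ can reach $b$ exactly when $G$ has a vertex cover of size at most $k$. ∎

## 6 Reconfiguration with Limited Directions

After the sequence $\sigma$, only the positions of the edge tiles depend on the chosen cover. It suffices to remove this dependence.

### 6.1 Gadget Construction

For each ledge $i=m+j$ with $1\le j\le m$, open a *drain* consisting of the locations $(iL+p,\ i+2)$ for $1\le p\le n$. The only other open locations adjacent to this drain are the two pits of ledge $i$. The board is still connected, and (F1)–(F3) still hold. Lemmas 5.1–5.3 therefore hold with the same proofs.

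Keep the initial configuration. In the target configuration, $r$ is at $b$, the timer is directly above $b$, and each $t_j$ is at the east end of the drain of ledge $m+j$.

### 6.2 Formal Proof

**Theorem 6.1.** *Single-step reconfiguration of labeled tiles is NP-complete on connected boards, both with two orthogonal directions and with three directions.*

*Proof.* Theorem 4.2 gives membership in NP.

Suppose $G$ has a vertex cover of size at most $k$, and apply the sequence $\sigma$ of Lemma 5.2. It leaves $r$ and the timer at their targets. Each $t_j$ drops into a pit during the first factor, enters its drain at the next south step, and is at the drain's east end after the final $E^L$. So the target configuration is reached using only $S$ and $E$.

Conversely, any sequence over $\{W,S,E\}$ that reaches the target configuration brings $r$ to $b$. By Lemma 5.3, $G$ has a vertex cover of size at most $k$. ∎

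## 7 Conclusion and Future Work

One staircase construction shows that relocation is NP-complete on monotone boards and that labeled reconfiguration is NP-complete on connected boards, with two orthogonal directions or three directions. The drains can create holes, so our reconfiguration boards need not be monotone. It would be interesting to find an equally short reduction for reconfiguration on monotone boards, or for the obstacle-free relocation theorem of [7].

## References

[1] J. Balanza-Martinez et al. Hierarchical shape construction and complexity for slidable polyominoes under uniform external forces. *Proc. SODA*, 2020.

[2] A. Becker, E. D. Demaine, S. P. Fekete, G. Habibi, and J. McLurkin. Reconfiguring massive particle swarms with limited, global control. *Proc. ALGOSENSORS 2013*, Springer, 2014.

[3] A. Becker, G. Habibi, J. Werfel, M. Rubenstein, and J. McLurkin. Massive uniform manipulation: Controlling large populations of simple robots with a common input signal. *Proc. IROS*, 2013.

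[4] M. Brokate and J. Sprekels. *Hysteresis and Phase Transitions*. Springer, 1996.

[5] D. Caballero, A. A. Cantu, T. Gomez, A. Luchsinger, R. Schweller, and T. Wylie. Hardness of reconfiguring robot swarms with uniform external control in limited directions. *Journal of Information Processing* 28 (2020), 782–790. Our comparisons refer to the March 2020 version, arXiv:2003.13097.

[6] D. Caballero, A. A. Cantu, T. Gomez, A. Luchsinger, R. Schweller, and T. Wylie. Relocating units in robot swarms with uniform control signals is PSPACE-complete. *Proc. CCCG*, 2020.

[7] D. Caballero, A. A. Cantu, T. Gomez, A. Luchsinger, R. Schweller, and T. Wylie. Uniform robot relocation is hard in only two directions even without obstacles. *Natural Computing*, published online December 2024.

[8] S. P. Fekete, J. Friemel, J.-M. Reinhardt, and C. Scheffer. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557, 2026.

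[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.
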